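# A Short Proof of the ODE Approximation for Hybrid Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the hybrid reinforcement learning algorithms of Zhu, Tembine and Başar for finite two-player games with independent states and randomly sleeping players. Their main theorem says that, under the usual step-size conditions, the iterates follow a weighted sum of the pure learning dynamics. We give a short, self-contained proof for all five learning schemes and for both non-vanishing and vanishing ratios of strategy rate to payoff rate. One telescoping inequality replaces the analysis of the fast time scale.

For a vanishing ratio, the strategy dynamics are obtained with no exploration assumption and no comparison between the two players' rates. A player's payoff estimates converge in a weighted time average. They converge pointwise if her payoff rate dominates both strategy rates and the action concerned is updated with probability bounded away from zero. Two examples show that neither condition for pointwise convergence can be dropped.

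## 1 Introduction

Players in a network often know neither their own payoff functions nor the actions of their opponents, and they take part only intermittently. Zhu, Tembine and Başar [16] model this by letting each active player update a mixed strategy and a vector of payoff estimates, using a rule drawn at random from five learning schemes. Their main result, Theorem 14.1, identifies the continuous-time dynamics that this process follows.

The proof in [16] computes the drift and then appeals to general stochastic approximation theory. Three features make that appeal substantial: the players update asynchronously, one scheme is set-valued, and there may be two time scales. In this paper we prove the theorem directly. The only outside tools are the martingale convergence theorem, compactness in finite dimensions, and the almost everywhere differentiability of Lipschitz functions.

### 1.1 Related Work

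The standard treatment of two time scales is due to Borkar [3]. One approximates the process on the fast scale, uses a limit-set theorem to show that the fast variable approaches its equilibrium, and approximates again on the slow scale. Benaïm, Hofbauer and Sorin [1, 2] handle set-valued drifts. Perkins and Leslie [10] combine these methods with weak limits of relative step sizes to treat asynchronous updates. Theirs is the closest general framework to the present problem. Further extensions use attracting sets [11] or occupation measures [4] for the fast variable.

Our tools have precedents. Lemma 1 combines the noise condition of Kushner and Clark [8], the approximate equicontinuity of Kushner and Yin [9], and Filippov's convexity argument for limits of approximate solutions [7]. Passing to the limit in cumulative clocks is familiar from fluid models of queues [5]. Lemma 2 is a standard recursive estimate.

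Bounds on the summed squared error of a fast variable appear in actor–critic analysis [14] and in Vidyasagar's martingale treatment of exponentially stable two-time-scale systems [12]. D'Andrea and Light [6] use time-averaged critic errors to obtain regret guarantees. The restriction of payoff learning to actions of positive probability is already noted in [15].

### 1.2 Contribution

The simplification rests on one observation: the strategy dynamics do not require the payoff estimates to converge. It suffices that the slots with bad estimates carry a negligible total strategy step, and this follows by summing the one-step change of the squared error. The proof therefore needs no fast ODE, attractor or limit-set theorem, Gronwall estimate, or weak topology. It also covers the boundary of the simplex, where the fast ODE has no unique equilibrium.

One clause of the original statement needs care. For a vanishing ratio, [16] asserts that the estimates converge to the mean payoffs. We prove this for the recursion displayed there when the players share their rates, and under the more general conditions of Theorem 1(c). Read without qualification, for the sampled algorithm or for unrelated rates, the clause is false. In those cases we prove a weighted form of it. Both systems of dynamics are obtained without additional assumptions.

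### 1.3 Organization of the Paper

Section 2 describes the game and Section 3 the learning schemes. Section 4 states and proves the theorem. Section 5 gives the two counterexamples, and Section 6 concludes. Table 1 collects the notation.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $x_{i,t},\ \hat u_{i,t}$ | Mixed strategy and payoff estimates of player $i$ |
| $\bar U_i(x)$ | Vector of mean payoffs of her actions |
| $d_{i,t}$ | Estimation error $\hat u_{i,t}-\bar U_i(x_t)$ |
| $B_{i,t},\ p_i$ | Activity indicator and its mean |
| $\lambda_{i,t},\ \nu_{i,t}$ | Strategy and payoff learning rates |
| $q_{i,t},\ \bar q_{i,t}$ | Mean steps $p_i\lambda_{i,t}$ and $p_i\nu_{i,t}$ |
| $\omega_{i,l}$ | Probability of using scheme $\mathcal L_l$ |

## 2 Two-Person Game

Player $i\in\{1,2\}$ has a finite action set $\mathcal A_i$ and a simplex $\mathcal X_i$ of mixed strategies. We write $j$ for her opponent and $\mathcal F_t$ for the history before slot $t$. The following are drawn in slot $t$, independently given $\mathcal F_t$:

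- a state $s_t$, from a fixed law on a finite set;
- modes $B_{i,t}\in\{0,1\}$ with means $p_i>0$;
- actions $a_{i,t}$ with laws $x_{i,t}$;
- learning schemes with laws $\omega_i=(\omega_{i,1},\dots,\omega_{i,5})$.

Player $i$ is active if $B_{i,t}=1$. She then observes the payoff $u_{i,t}=U_i(s_t,B_{1,t},B_{2,t},a_{1,t},a_{2,t})$.

For $x=(x_1,x_2)$, let $\bar U_i(x)(a)$ be her mean payoff when she is active and plays $a$ while her opponent uses $x_j$. This is a linear function of $x_j$. It is the quantity written $\mathbb E_{s,\mathbf x_{-i},\mathcal B^2}U_i$ in [16], with the conditioning on her own activity made explicit.

## 3 Learning in Nonzero-Sum Stochastic Games

### 3.1 Learning Procedures

Each learning rate comes from a nonnegative deterministic sequence that is square summable but not summable. The sequence is read either at $t$ or at the player's number of earlier active slots. In the second case each entry is used for $1/p_i$ slots on average. In both cases the rates are $\mathcal F_t$-measurable and satisfy, almost surely,

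$$\text{(C1)}\quad \sum_t(\lambda_{i,t}^2+\nu_{i,t}^2)<\infty,\qquad\quad \text{(C2)}\quad \sum_t\lambda_{i,t}=\sum_t\nu_{i,t}=\infty .$$

The initial values are fixed, and a sleeping player changes nothing. The payoff estimates are updated by

$$\hat u_{i,t+1}(a)=\hat u_{i,t}(a)+\nu_{i,t}B_{i,t}\mathbb 1_{\{a_{i,t}=a\}}\big(u_{i,t}-\hat u_{i,t}(a)\big).\tag{1}$$

Apart from a bounded number of updates with $\nu_{i,t}>1$, each update is a convex combination of an estimate and a payoff. Hence the estimates are bounded by a constant.

### 3.2 Learning Schemes

Fix $\epsilon>0$, with $\epsilon\le1$ in $\mathcal L_5$, and a reference level $\Gamma_i$ with $\kappa_i=\max|U_i-\Gamma_i|>0$. Put

$$R(w,u)(a)=w(a)\big(u(a)-\langle w,u\rangle\big),\qquad \beta(w,u)(a)=\frac{w(a)e^{u(a)/\epsilon}}{\sum_b w(b)e^{u(b)/\epsilon}}.$$

Let $\mathrm{BR}(u)$ be the set of mixed strategies supported on the maximizers of $u$, and let $\mathbf e_a$ be the unit vector at $a$. Table 2 gives the strategy increment of an active player, with $x=x_t$, $u=\hat u_{i,t}$ and $\lambda=\lambda_{i,t}$.

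**Table 2.** The five schemes

| Scheme | Increment of $x_i$ | Drift $f_i^{(l)}(x,u)$ |
|---|---|---|
| $\mathcal L_1$ | $\lambda\kappa_i^{-1}(u_{i,t}-\Gamma_i)(\mathbf e_{a_{i,t}}-x_i)$ | $\kappa_i^{-1}R(x_i,\bar U_i(x))$ |
| $\mathcal L_2$ | $\lambda f_i^{(2)}$ | $\beta(\mathbf 1,u)-x_i$ |
| $\mathcal L_3$ | $\lambda f_i^{(3)}$ | $\beta(x_i,u)-x_i$ |
| $\mathcal L_4$ | $\Big(\frac{x_i(a)(1+\lambda)^{u(a)}}{\sum_b x_i(b)(1+\lambda)^{u(b)}}-x_i(a)\Big)_a$ | $R(x_i,u)$ |
| $\mathcal L_5$ | an element of $\lambda f_i^{(5)}$ | $(1-\epsilon)\mathrm{BR}(u)+\frac{\epsilon}{\lvert\mathcal A_i\rvert}\mathbf 1-x_i$ |

In $\mathcal L_5$ we include the factor $\lambda$, as the proof in [16] does. Ties may be broken by any rule based on the past and on independent randomization, and the drift contains all mixtures of tied actions, as is usual for best-response dynamics. As in [16], the strategies are taken to remain in their simplices. This is automatic if $\lambda_{i,t}\le1$ and $\Gamma_i\le\min U_i$.

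The hybrid drift is
$$F_i(x,u)=\sum_{l=1}^5\omega_{i,l}f_i^{(l)}(x,u).$$
Call player $i$ *exploring* if $\omega_{i,2}+\omega_{i,5}>0$. Three properties can be read from Table 2.

**(P1)** $F_i$ has a closed graph and nonempty compact convex values, and it is bounded on bounded sets.

**(P2)** If $i$ is not exploring, $F_i(x,u)$ does not depend on the entries $u(a)$ for which $x_i(a)=0$.

**(P3)** If $i$ is exploring and $u$ ranges over a bounded set, there are $c,C>0$ such that $v(a)\ge c-Cx_i(a)$ for all $v\in F_i(x,u)$ and all $a$.

For (P3), note that the $a$-entry of every drift is at least $-Cx_i(a)$, and that those of $\mathcal L_2$ and $\mathcal L_5$ are at least a positive constant minus $x_i(a)$.

## 4 Main Results

### 4.1 Stochastic approximation form of the schemes

The conditional mean of each increment in Table 2 is $\lambda$ times an element of the corresponding drift, up to $O(\lambda^2)$. For $\mathcal L_1$, the $a$-entry of this mean is
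$$\lambda\kappa_i^{-1}x_i(a)\big[(\bar U_i(x)(a)-\Gamma_i)-(\langle x_i,\bar U_i(x)\rangle-\Gamma_i)\big].$$
For $\mathcal L_4$, expand $(1+\lambda)^{u(a)}=1+\lambda u(a)+O(\lambda^2)$. For $\mathcal L_5$, use the convexity of $\mathrm{BR}(u)$. Averaging also over the mode and the scheme gives

$$x_{i,t+1}-x_{i,t}=q_{i,t}v_{i,t}+\lambda_{i,t}M_{i,t+1}+O(\lambda_{i,t}^2),\qquad v_{i,t}\in F_i(x_t,\hat u_{i,t}),\tag{2}$$

$$\hat u_{i,t+1}(a)-\hat u_{i,t}(a)=-\bar q_{i,t}\,\pi_{i,t}(a)\,d_{i,t}(a)+\nu_{i,t}\bar M_{i,t+1}(a).\tag{3}$$

Here $M$ and $\bar M$ are martingale differences bounded by a constant, and $\pi_{i,t}=x_{i,t}$.

The recursion displayed before Theorem 14.1 in [16] has $\pi_{i,t}\equiv\mathbf 1$ instead. The factor $x_i(a)$ appears there in the payoff dynamics listed after the theorem. We treat both versions together. From now on we use only (C1), (C2), (P1)–(P3), the recursion (2)–(3) with either choice of $\pi$, and the almost sure boundedness of the iterates.

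By the Appendix, the following series converge almost surely, products of vectors being entrywise:

$$\sum_t\lambda_{i,t}(B_{i,t}-p_i),\quad \sum_t\lambda_{i,t}M_{i,t+1},\quad \sum_t\nu_{i,t}\bar M_{i,t+1},\quad \sum_t\nu_{i,t}d_{i,t}\bar M_{i,t+1},\quad \sum_t\nu_{i,t}\pi_{i,t}d_{i,t}\bar M_{i,t+1}.\tag{4}$$

Fix a sample path on which all these almost sure statements hold. The rest of the argument is deterministic, and $C$ denotes a constant that may depend on the path.

### 4.2 Asymptotic pseudo-trajectories

As in [16], time is measured by the largest rate among the active players:
$$\lambda_t^*=\max_iB_{i,t}\lambda_{i,t},\qquad \Lambda_n=\sum_{t<n}\lambda_t^* .$$
We have $q_{i,t}\le\lambda_t^*+\lambda_{i,t}(p_i-B_{i,t})$, so $\Lambda_n\to\infty$ by (C2) and (4). Define
$$n(\tau)=\max\{n:\Lambda_n\le\tau\},\qquad W_\sigma(\tau,\tau')=\{t:\ n(\sigma+\tau)\le t<n(\sigma+\tau')\}.$$
Since $\lambda_t^*\to0$, the same inequality gives

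$$\sum_{t\in W_\sigma(\tau,\tau')}q_{i,t}\le\tau'-\tau+o(1)\qquad(\sigma\to\infty),\tag{5}$$

uniformly in $0\le\tau\le\tau'$.

For a sequence $(z_t)$, put $z^\sigma(\tau)=z_{n(\sigma+\tau)}$. For a step sequence $(q_t)$, define its *clock* by $G^\sigma(\tau)=\sum_{t\in W_\sigma(0,\tau)}q_t$. The systems below have time-scaling factors $g$, each attached to a step sequence.

**Definition 1.** The sequence $(z_t)$ is an *asymptotic pseudo-trajectory* of such a system if every sequence $\sigma_k\to\infty$ has a subsequence along which $z^{\sigma_k}$ and the clocks converge locally uniformly to Lipschitz functions, and the limit of $z^{\sigma_k}$ solves the system almost everywhere. Each factor $g$ is the derivative of the corresponding limit clock.

Arguing by contradiction, one obtains the shadowing property of [2]: for every $T$, the uniform distance on $[0,T]$ from $z^\sigma$ to the set of solutions tends to zero. The increments of our sequences tend to zero, so linear interpolation would give the same limits.

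Call $(r_t)$ *negligible* if, for every $T$, its sums over intervals of indices contained in $W_\sigma(0,T)$ tend to zero uniformly as $\sigma\to\infty$. The terms of a convergent series are negligible.

**Lemma 1.** *Let $(z_t)$ be a bounded sequence of vectors, split into finitely many blocks. Suppose that each block $y_t$ satisfies*
$$y_{t+1}-y_t=q_tv_t+r_t,$$
*with its own steps $0\le q_t=O(q_{1,t}+q_{2,t})$, bounded $v_t$ and negligible $r_t$. Suppose also that each block has a map $H$, with nonempty compact convex values, such that $v\in H(z)$ for every cluster point $(z,v)$ of $(z_t,v_t)$. Then $(z_t)$ is an asymptotic pseudo-trajectory of the system formed by the inclusions $\dot y\in gH(z)$.*

*Proof:* Fix $T$. By (5), any two iterates with indices between $n(\sigma+\tau)$ and $n(\sigma+\tau')$ differ by at most $C(\tau'-\tau)+o(1)$, uniformly in $0\le\tau\le\tau'\le T$. The clocks satisfy the same bound. Choose a subsequence of $\sigma_k$ along which $z^{\sigma_k}$ and the clocks converge at every rational time. The bound makes the convergence locally uniform and the limits $z(\cdot)$, $G(\cdot)$ Lipschitz.

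Fix a block, a time $\tau$ at which the limits are differentiable, and $\delta>0$. Let $H_\delta$ be the closed $\delta$-neighborhood of $H(z(\tau))$. Then $v_t\in H_\delta$ whenever $t$ is large enough and $z_t$ is close enough to $z(\tau)$, since otherwise some cluster point would violate the hypothesis. By the bound above, this applies to every $t\in W=W_{\sigma_k}(\tau,\tau+h)$ once $h$ is small and $k$ is large. Convexity gives
$$\sum_{t\in W}q_tv_t\in\Big(\sum_{t\in W}q_t\Big)H_\delta .$$
Letting $k\to\infty$, we obtain
$$y(\tau+h)-y(\tau)\in\big(G(\tau+h)-G(\tau)\big)H_\delta .$$
Divide by $h$, let $h\to0$, and then let $\delta\to0$. ∎

**Lemma 2.** *Suppose that $y_{t+1}\le y_t-\alpha_t(y_t-b)+r_t$ for large $t$, where $0\le\alpha_t\to0$, $\sum\alpha_t=\infty$, and $\sum r_t$ converges. Then $\limsup y_t\le b$.*

*Proof:* Fix $\delta>0$ and put $w_t=y_t-b-\delta+\sum_{k\ge t}r_k$. Once the tail sum is at most $\delta$, we have $w_{t+1}\le(1-\alpha_t)w_t$. Hence $\limsup w_t\le0$, and $\delta$ is arbitrary. ∎

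### 4.3 Stochastic approximation of the hybrid learning scheme

Let $g_i$ and $\bar g_i$ be the factors attached to the steps $q_{i,t}$ and $\bar q_{i,t}$. Let $\pi_i$ stand for $x_i$ or $\mathbf 1$, according to the version of (3).

**Theorem 1.** *Consider the hybrid learning of Section 3, or any process with bounded iterates satisfying (2)–(3), under (C1) and (C2). The following hold almost surely.*

**(a) Non-vanishing ratio.** *Suppose that $\nu_{i,t}=O(\lambda_{i,t})$ for $i=1,2$, as is the case when $\lambda_{i,t}/\nu_{i,t}\to\gamma_i>0$. Then $(x_t,\hat u_t)$ is an asymptotic pseudo-trajectory of*
$$\dot x_i\in g_i\sum_l\omega_{i,l}f_i^{(l)}(x,\hat u_i),\qquad \frac{d}{d\tau}\hat u_i(a)=\bar g_i\,\pi_i(a)\big(\bar U_i(x)(a)-\hat u_i(a)\big).$$

**(b) Vanishing ratio.** *Suppose that $\lambda_{i,t}=o(\nu_{i,t})$ for $i=1,2$. Then $(x_t)$ is an asymptotic pseudo-trajectory of*
$$\dot x_i\in g_i\sum_l\omega_{i,l}f_i^{(l)}\big(x,\bar U_i(x)\big).$$
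*Moreover, $\sum_{t\in W_\sigma(0,T)}\lambda_{i,t}\pi_{i,t}(a)d_{i,t}(a)^2\to0$ as $\sigma\to\infty$, for all $i$, $a$ and $T$.*

**(c) Pointwise convergence of the estimates.** *Suppose that $\lambda_{1,t}+\lambda_{2,t}=o(\nu_{i,t})$, as is the case when the players share rates with a vanishing ratio. Then $\pi_{i,t}(a)d_{i,t}(a)^2\to0$ for every $a$. In particular,*
$$\hat u_{i,t}-\bar U_i(x_t)\longrightarrow0$$
*if $\pi_i\equiv\mathbf 1$ or if player $i$ is exploring.*

*Proof:* **Part (a).** Apply Lemma 1 to the blocks $x_1,x_2,\hat u_1,\hat u_2$. The remainders in (2)–(3) are negligible by (4) and (C1). The cluster-point condition follows from (P1) and the continuity of the drift in (3).

**Two estimates.** If $i$ is exploring, (2) and (P3) allow us to apply Lemma 2 to $y_t=-x_{i,t}(a)$, with $\alpha_t=Cq_{i,t}$ and $b=-c/C$. Thus

$$\liminf_t x_{i,t}(a)>0\quad\text{for every action }a\text{ of an exploring player.}\tag{6}$$

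Next fix any $i$ and $a$, and write $d_t=d_{i,t}(a)$ and $\pi_t=\pi_{i,t}(a)$. The target $\bar U_i(x_t)$ moves by $O(\lambda_{j,t})$ in one slot, so (3) gives
$$d_{t+1}=d_t-\bar q_{i,t}\pi_td_t+\nu_{i,t}\bar M_{i,t+1}(a)+O(\lambda_{j,t}).$$
Squaring, and using boundedness, we get

$$d_{t+1}^2\le d_t^2-2\bar q_{i,t}\pi_td_t^2+C\lambda_{j,t}+\xi_t,\tag{7}$$

where $\xi_t=2\nu_{i,t}d_t\bar M_{i,t+1}(a)+C\nu_{i,t}^2$. Both $\sum\xi_t$ and $\sum\pi_t\xi_t$ converge, by (4) and (C1).

**Part (b).** Put $D_t=\sum_a\pi_{i,t}(a)d_{i,t}(a)^2$. Sum (7) over $a$ and over $t\in W_\sigma(0,T)$. The squares telescope, and (5) bounds the sum of the $\lambda_{j,t}$. For large $\sigma$ this yields

$$\sum_{t\in W_\sigma(0,T)}\bar q_{i,t}D_t\le C(1+T).\tag{8}$$

Choose $0<\eta_t\to0$ with $q_{i,t}\le\eta_t^2\bar q_{i,t}$ for large $t$. Then (8) gives the averaged assertion in (b) at once.

Call slot $t$ *bad* if $D_t>\eta_t$. In a late bad slot, $q_{i,t}\le\eta_t\bar q_{i,t}D_t$. By (8), the sum of $q_{i,t}$ over the bad slots of $W_\sigma(0,T)$ therefore tends to zero.

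In each bad slot, set $u'_t=\bar U_i(x_t)$ and choose any $v'_t\in F_i(x_t,u'_t)$. In every other slot, set $u'_t=\hat u_{i,t}$ and $v'_t=v_{i,t}$. Replacing $v_{i,t}$ by $v'_t$ changes (2) by a negligible sequence. For every $t$ we now have
$$v'_t\in F_i(x_t,u'_t),\qquad \sum_a\pi_{i,t}(a)\big(u'_t(a)-\bar U_i(x_t)(a)\big)^2\le\eta_t .$$

Let $(x,v)$ be a cluster point of $(x_t,v'_t)$, and pass to a further subsequence on which $u'_t\to u$. Then $v\in F_i(x,u)$ by (P1), and $u(a)=\bar U_i(x)(a)$ whenever $\pi_i(a)>0$. This covers every action if $\pi_i\equiv\mathbf 1$, and by (6) also if $i$ is exploring. Otherwise the remaining entries of $u$ do not affect $F_i(x,u)$, by (P2). In all cases $v\in F_i(x,\bar U_i(x))$. Lemma 1, applied to the blocks $x_1,x_2$, proves (b).

**Part (c).** Put $y_t=\pi_td_t^2$. Multiply (7) by $\pi_t$ and use $\pi_{t+1}-\pi_t=O(\lambda_{i,t})$ to get
$$y_{t+1}\le y_t-2\bar q_{i,t}\pi_ty_t+C(\lambda_{1,t}+\lambda_{2,t})+\pi_t\xi_t .$$
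Take $K>\sup_td_t^2$ and $\delta>0$. We have $K\pi_ty_t\ge y_t^2\ge2\delta y_t-\delta^2$, and eventually $C(\lambda_{1,t}+\lambda_{2,t})\le2\delta^2\bar q_{i,t}/K$. Hence, for large $t$,
$$y_{t+1}\le y_t-\frac{4\delta}{K}\,\bar q_{i,t}\,(y_t-\delta)+\pi_t\xi_t .$$
Lemma 2 gives $\limsup y_t\le\delta$, so $y_t\to0$. The last assertion follows from (6). ∎

**Remark 1 (The time-scaling factors).** By (4), the clock of $q_{i,t}$ has the same limits as that of $B_{i,t}\lambda_{i,t}$. Hence $0\le g_i\le1\le g_1+g_2$ almost everywhere.

The series $\sum(\lambda_t^*-\mathbb E[\lambda_t^*\mid\mathcal F_t])$ also converges almost surely, by the Appendix. Thus, if $q_{i,t}/\mathbb E[\lambda_t^*\mid\mathcal F_t]$ has a limit, $g_i$ equals that limit. For a shared strategy rate,
$$g_i=\frac{p_i}{p_1+p_2-p_1p_2}.$$
If $\lambda_{i,t}/\nu_{i,t}\to\gamma_i>0$, then $\bar g_i=g_i/\gamma_i$.

**Remark 2 (Pure learning).** Taking each $\omega_i$ to be a unit vector in part (b) gives the pure and heterogeneous dynamics listed in Table 14.2 of [16]. If neither player uses $\mathcal L_5$, the inclusions are ordinary differential equations.

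## 5 Two Security Examples

We show that the conditions for pointwise convergence in Theorem 1(c) cannot be dropped. Player 1 is an administrator and player 2 an intruder. Both are always active, and there is a single state.

**Example 1 (An abandoned defense).** The intruder has one action. The administrator has an action $a^+$ with payoff 1 and an action $a^-$ with payoff 0. She uses $\mathcal L_1$ with $\Gamma_1=0$, starting from the uniform strategy and from $\hat u_{1,0}(a^-)=1$. The players share the rates $\lambda_t=(t+2)^{-3/4}$ and $\nu_t=(t+2)^{-2/3}$.

The probability $x_{1,t}(a^-)$ is multiplied by $1-\lambda_t$ when $a^+$ is played and is otherwise unchanged. Thus $x_{1,t}(a^+)\ge1/2$, and
$$\mathbb E\,x_{1,t}(a^-)\le\exp\Big(-\tfrac12\sum_{k<t}\lambda_k\Big).$$
The right side is summable, so almost surely $a^-$ is played only finitely often. By (1), its estimate is eventually a finite product of factors $1-\nu_t$. This is positive, whereas the mean payoff is 0. The weight $\pi_{i,t}(a)$ is therefore needed, even with shared rates and an interior start.

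**Example 2 (A faster intruder).** The administrator has one action, so $\pi_1\equiv1$. Her payoff is 1 if the intruder attacks weakly and 0 if he attacks strongly, and $\hat u_{1,0}=0$. Her mean payoff is thus the probability $y_t$ of a weak attack. The intruder has zero payoffs and zero initial estimates, and uses $\mathcal L_5$ with $\epsilon=1/2$. Let
$$\lambda_{1,t}=(t+2)^{-1},\quad \nu_{1,t}=(t+2)^{-0.9},\quad \lambda_{2,t}=(t+2)^{-0.8},\quad \nu_{2,t}=(t+2)^{-0.7}.$$
Each player's own ratio vanishes.

The intruder's actions are always tied. He breaks ties in favor of the weak attack until $y_t>2/3$, then in favor of the strong attack until $y_t<1/3$, and so on. During each passage, $y_t$ moves toward $3/4$ or $1/4$ by at least $\lambda_{2,t}/12$ per slot. Each passage therefore ends and has $\sum\lambda_{2,t}\le12$.

Over a late passage, $\hat u_{1,t}$ changes by at most $\sum\nu_{1,t}=o(1)$, while $y_t$ changes by more than $1/3$. Hence $\limsup|\hat u_{1,t}-y_t|\ge1/6$. The opponent's rate is therefore needed in part (c), although part (b) holds without it.

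## 6 Conclusions and Future Work

We have derived the limiting dynamics of hybrid learning from a difference-quotient lemma, a scalar recursion and the inequality (7). Summed over a window, that inequality gives the slow dynamics. Multiplied by the update probability, it gives the convergence of the estimates.

The argument uses bounded noise and states that are independent of the play. It would be of interest to find a proof of similar length when the actions control the state. The equilibrium convergence results of [16] concern the limiting dynamics themselves and are not treated here.

## Appendix: Convergence of the Noise Series

We use Doob's theorem that a martingale bounded in $L^2$ converges almost surely [13].

Let $\zeta_{t+1}$ be martingale differences bounded by a constant $K$. Let $c_t$ be $\mathcal F_t$-measurable, with $\sum c_t^2<\infty$ almost surely. Then $\sum c_t\zeta_{t+1}$ converges almost surely.

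Indeed, for an integer $N$, replace $c_t$ by $c_t\mathbb 1_{\{\sum_{k\le t}c_k^2\le N\}}$. The partial sums then form a martingale with second moments at most $K^2N$, so they converge. They agree with the original partial sums on the event $\{\sum c_t^2\le N\}$, and the union of these events has probability one.

Each series in (4) has this form, by (C1) and the boundedness of the iterates. So does the series in Remark 1, with $c_t=\lambda_{1,t}+\lambda_{2,t}$.
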